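# String isomorphism is in NC for solvable groups of bounded derived length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Isomorphism algorithms of Luks and Babai work by solving the String Isomorphism (SI) problem. They process the orbits of a permutation group one after another, and this step is a long-standing obstacle to parallelization. We remove the obstacle for solvable groups of small derived length. For a solvable group of degree $n$ and derived length $\ell$, we solve SI deterministically in parallel time $(2^\ell\log n)^{O(\ell)}$ with $n^{2^{O(\ell)}}$ processors. Thus SI is in NC for every fixed $\ell$, with no restriction on the orbits, the primes or the nilpotency class. We also prove that, for every $\varepsilon>0$ and every sufficiently large prime $p$, SI for arbitrary $p$-groups can be solved in parallel time $O(n^\varepsilon)$ with $2^{O(n^\varepsilon)}$ processors, and in space $O(n^\varepsilon)$. The main step describes the orbit of a vector under an abelian normal subgroup by logarithmically many linear invariants on which that subgroup acts trivially.

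## 1 Introduction

### 1.1 Overview

In the String Isomorphism (SI) problem we are given generators of a group $G\le \mathrm{Sym}(\Omega)$, where $|\Omega|=n$, and two strings $x,y:\Omega\to\Sigma$. We must compute
$$\{g\in G : y(\omega^g)=x(\omega)\text{ for all }\omega\in\Omega\}.$$
This set is empty or a coset. Graph Isomorphism (GI) is the case of a symmetric group acting on pairs. Luks [11] solved SI in polynomial time for a class of groups that contains the solvable groups. Babai [1] solved it in quasipolynomial time for all groups, and his bound has since been improved, see [9].

Pham, Palem and Rao [19] asked how far these algorithms can be parallelized. They proposed a version of Babai's algorithm with polynomial parallel time and quasipolynomially many processors. We do not rely on their argument. It computes color refinement in logarithmic parallel time, although that problem is P-complete [8]. It also treats the recursive calls as independent. The calls that Luks' algorithm makes for different orbits are not independent, because the answer on one orbit is the input group for the next.

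This dependence is the subject of our paper. Membership and pointwise stabilizers in permutation groups have been known to be in NC since the 1980s [16, 12, 14, 3]. It follows that SI is in NC when the group induced on each orbit has polynomial order, which covers abelian groups and groups with bounded orbits. Recent parallel versions of Luks' algorithms concern domains of logarithmic size [7, 10]. These results do not cover groups of derived length two. For example, $C_p\wr C_p$ has degree $p^2$, order $p^{p+1}$ and nilpotency class $p$, and $G$ may be any subgroup of a product of many such groups. To the best of our knowledge, no polylogarithmic time algorithm was known for this case, even with quasipolynomially many processors.

### 1.2 Result

All algorithms are deterministic, and all constants in the bounds that involve $\ell\ge1$ are absolute.

**Theorem 1.** *For solvable groups of degree $n$ and derived length at most $\ell$, SI can be solved in parallel time $(2^\ell\log n)^{O(\ell)}$ with $n^{2^{O(\ell)}}$ processors. In particular, it is in NC for every fixed $\ell$.*

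For $\ell=O(\log\log n)$, the time is $2^{O((\log\log n)^2)}$ and the number of processors is quasipolynomial. For $p$-groups we obtain a better time bound, which is $n^{o(1)}$ whenever $\ell=o(\log n)$.

**Theorem 2.** *For $p$-groups of degree $n$ and derived length at most $\ell$, SI can be solved with $n^{2^{O(\ell)}}$ processors in parallel time*
$$2^{O(\ell)}\binom{\lceil\log n\rceil+\ell}{\ell}(\log n)^{O(1)}.$$
*Consequently, for every $\varepsilon>0$ there is a $p_0$ such that SI for all $p$-groups with $p\ge p_0$ can be solved in parallel time $O(n^\varepsilon)$ with $2^{O(n^\varepsilon)}$ processors, and in space $O(n^\varepsilon)$.*

**Corollary 3.** *Fix $\ell$, and let $G,H\le\mathrm{Sym}(n)$ be given solvable groups of derived length at most $\ell$. The following can be computed in NC:*

1. *the isomorphisms between two graphs that lie in a given coset of $G$;*
2. *the intersection of a coset of $G$ with a coset of $H$;*
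3. *the elements of $G$ that map one linear code to another, over a prime field of polynomial size.*

*Moreover, isomorphism can be tested in polylogarithmic time with $n^{O(\log n)}$ processors for tournaments in which the automorphism group of every subtournament has derived length at most $\ell$.*

These results fall short of a polylogarithmic time algorithm for general GI, or even for trivalent graphs, whose 2-groups can have derived length $\Theta(\log n)$.

Several ingredients come from sequential algorithms. Stabilizers of vectors and subspaces were computed in polynomial time by Luks [13] and by Luks and Miyazaki [15]. From that line of work we take the idea of treating the complements of a submodule as points of an affine space. Intersecting subgroups through affine actions on abelian sections is also standard, see [6]. Our main contribution is Lemma 8, which removes an abelian normal subgroup in logarithmically many rounds, together with the recursion built around it.

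Section 2 collects the parallel tools. Section 3 isolates the sequential steps, parallelizes them and proves the results. Section 4 discusses what remains open.

## 2 Preliminaries

### 2.1 Parallel computing and the PRAM model

We use the PRAM model, and logarithms have base 2. The letter $N\ge n$ denotes a bound on the sizes of the objects under consideration. A computation is *fast* if it takes time $(\log N)^{O(1)}$ with $N^{O(1)}$ processors. A *round* is a collection of subroutine calls that run simultaneously. A computation with time $T$ and $P$ processors can be simulated in space $(T\log P)^{O(1)}$.

### 2.2 Group theoretic techniques

Groups act on the right. We write $G^{(0)}=G$ and $G^{(i+1)}=[G^{(i)},G^{(i)}]$. A coset $Hg$ is represented by $g$ and generators of $H$.

By Babai, Luks and Seress [3], the following tasks are in NC for permutation groups given by generators:

- testing membership, and computing derived subgroups, orbits and minimal block systems;
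- computing pointwise stabilizers, and hence kernels of permutation actions;
- finding an element with a prescribed restriction to an invariant subset, if one exists.

We keep generating lists short by deleting, in parallel, each element that is generated by its predecessors. A homomorphic image of order $N^{O(1)}$ can be listed fast, with a preimage for each element, by repeatedly replacing a generating set containing $1$ by the set of its pairwise products.

We also use a consequence of the theorem of Pálfy [18] and Wolf [20]: a solvable primitive group of degree $b$ has order at most $b^4$.

### 2.3 Linear techniques

An *explicit* abelian group of size at most $N$ is given as $(\bigoplus_i\mathbb Z/q_i)/\Lambda$. Here the $q_i$ are prime powers with $\sum_i q_i\le N$, and $\Lambda$ is given by generators. Its order is at most $2^N$, so generating lists of its subgroups can be trimmed to length $N$.

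Linear systems modulo a prime power given in unary can be solved in NC, and generators of their solution groups can be found in NC [16, 17]. Working on all primes simultaneously, we can therefore compute sums, intersections, quotients, kernels, preimages and Hom groups fast. Each result is explicit of size $N^{O(1)}$. We can also compute fast the subring generated by given endomorphisms, by replacing a spanning set with its trimmed set of pairwise products $O(\log N)$ times. Powers of ideals are computed in the same way.

To *make an abelian group explicit* means to find an isomorphic explicit group of size $N^{O(1)}$, with fast conversions in both directions.

**Lemma 4.** *If $M\trianglelefteq K\le\mathrm{Sym}(\Omega)$ and $K/M$ is abelian, then $K/M$ can be made explicit fast.*

*Proof.* Replace the generators of $K$ by their prime power parts $k_i$, which have orders $q_i\le n$. The group
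$$\Big\{(k,a)\in K\times\bigoplus_i\mathbb Z/q_i \;:\; k\equiv\prod_i k_i^{a_i}\pmod M\Big\}$$
is generated by $M\times0$ and the pairs formed by $k_i$ and the $i$th unit vector. It acts on $\Omega$ together with disjoint cycles of lengths $q_i$. The pointwise stabilizer of $\Omega$ gives the relations. An element with restriction $k$ gives the coordinates of $k$. ∎

A *$G$-module* is an explicit abelian group on which $G$ acts, together with a procedure that computes the matrix of any $g\in G$. The procedure for each module that we construct is a fast computation, applied either to $g$ or to the matrices of $g^{\pm1}$ on an earlier module. Only $O(\ell)$ such constructions are nested, so evaluation is always fast for the final value of $N$.

An *affine action* on $W$ has the form $u\mapsto ug+\delta(g)$, where $W$ is a $G$-module. Let $q$ be the exponent of $W$. We turn the affine action into the module $W\oplus\mathbb Z/q$ with
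$$(u,t)g=(ug+t\delta(g),\,t),\tag{1}$$
and represent the point $u$ by $(u,1)$. An element that acts trivially in the affine action also acts trivially on this module.

### 2.4 Commutative rings

The next lemma combines standard ideas, including those of Berlekamp [4] and of Fich and Tompa [5]. Put $e=\mathrm{lcm}(1,\dots,n)$, so that $g^e=1$ for all $g\in\mathrm{Sym}(\Omega)$.

**Lemma 5.** *Let $S$ be a commutative ring, given by an explicit additive group of size at most $N$ and by structure constants. The following can be done fast:*

1. *compute $s^m$ for $s\in S$ and a positive integer $m$ with $N^{O(1)}$ bits;*
2. *compute the radical $J$ and the primitive idempotents of $S/J$ and of $S$;*
3. *make the groups $1+J$ and $\mu(S)=\{s\in S^\times:s^e\in1+J\}$ explicit.*

*Proof.* We treat the primes separately, so assume that $S$ has characteristic $p^k\le N$.

(1) The map $s\mapsto s^p$ is linear on $S/pS$. Matrix powering therefore gives elements $t_i\equiv s^{p^i}\pmod{pS}$ for all $i\le N^{O(1)}$. Then $t_i^{p^k}=s^{p^{i+k}}$. The powers $s^{p^i}$ with $i<k$ are computed directly. Now expand $m$ in base $p$ and multiply along a binary tree.

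(2) The ideal $J/pS$ is the kernel of the $N$th power of the Frobenius map. The fixed ring of Frobenius in $S/J$ is isomorphic to $\mathbb F_p^r$, where $r\le N$ is the number of primitive idempotents. Each element $b$ of a basis of this ring gives a decomposition of $1$ into the orthogonal idempotents $1-(b-a)^{p-1}$, $a\in\mathbb F_p$. Multiply these decompositions along a binary tree and discard zero products. At most $r$ products survive at each node, and the root contains the primitive idempotents. To lift one to $S$, raise any preimage to the power $p^N$.

(3) By (2) we may assume that $S$ is local, with residue field $K$ of order $p^f$. The homomorphism $\tau(s)=s^{p^{fN}}$ kills $1+J$ and induces the identity on $K^\times$. It gives a computable decomposition $S^\times\cong(1+J)\times K^\times$.

The groups $1+J^{2^i}$ form a chain of length $O(\log N)$ whose factors are the additive groups $J^{2^i}/J^{2^{i+1}}$. Take as generators the elements $1+b$, where $b$ runs through additive generators of each $J^{2^i}$. An element of $1+J$ is expressed in these generators by solving one linear system per factor. To get defining relations, lift each defining relation of a factor and express its value in the later generators. The exponent of $1+J$ is at most $N^2$: the least power of $p$ that is at least $N$ maps it into $1+pS$, whose exponent divides $p^{k-1}$.

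The $e$th roots of unity in $K$ form a cyclic group of some order $e'$ dividing $e$. We find the maximal prime powers $m$ dividing $e'$ by testing all prime powers up to $n$. The map $s\mapsto(s^{e'/m})_m$ identifies this cyclic group with the product of the groups of $m$th roots of unity. We list the latter by applying (2) to $K[X]/(X^m-1)\cong K^m$ and reading off the value of $X$ in each factor. Coordinates are then found by table lookup. The inverse conversion needs only the inverse of $e'/m$ modulo $m$. ∎

## 3 Parallel String Isomorphism algorithm

### 3.1 Identifying the bottlenecks

Luks' algorithm has two kinds of steps. One enumerates the cosets of a subgroup of small index, and its calls are independent. The other passes through the orbits in order, and its calls form a chain. To avoid this chain we use induction on derived length, which requires two more general problems.

For any action of $G$, write $\mathrm{Tr}_G(x,y)=\{g\in G:xg=y\}$. Let $G\le\mathrm{Sym}(\Omega)$ be solvable and let $V$ be a $G$-module.

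- **VEC:** given $v,w\in V$, compute $\mathrm{Tr}_G(v,w)$.
- **SUB:** given additive subgroups $U,U'\le V$, compute $\mathrm{Tr}_G(U,U')$.

An instance has *level $j$* if $G^{(j)}$ acts trivially on $V$. This property is inherited by subgroups of $G$ and by sections of $V$. At level $0$ both problems are equality tests.

SI for a group of derived length at most $\ell$ is a VEC instance of level $\ell$. Take $V=\mathbb F_p^{\Omega\times\Sigma}$ for any prime $p\le n$, and encode $x$ by the indicator vector of $\{(\omega,x(\omega)):\omega\in\Omega\}$. We may assume $|\Sigma|\le2n$.

We repeatedly use the following operation. Let $\varphi$ be a $G$-equivariant map, and compute $\mathrm{Tr}_G(\varphi(x),\varphi(y))$. If it is empty, so is $\mathrm{Tr}_G(x,y)$, and we stop. Otherwise it equals $Hg$, where $H$ is the stabilizer of $\varphi(x)$, and
$$\mathrm{Tr}_G(x,y)=\mathrm{Tr}_H(x,yg^{-1})\,g.$$
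We record $g$ and continue with $H$ and $yg^{-1}$. We call this *narrowing by $\varphi$*. Afterwards the two objects have the same image under $\varphi$, and the current group fixes that image.

In the four lemmas below, the input has size at most $N$. There are $N^{O(1)}$ calls, each of size $N^{O(1)}$, and all work outside the calls is fast.

### 3.2 Gluing the pieces of a subgroup

Let $V=V_0\ge V_1\ge\dots\ge V_L=0$ be a $G$-invariant chain. By padding we assume $L=2^\lambda$. For $U\le V$ and $a<b$, define
$$U[a,b]=\big((U\cap V_a)+V_b\big)/V_b\le V_a/V_b.$$
We call the groups $U[a,a+1]$ the *pieces* of $U$.

**Lemma 6.** *Let $A\trianglelefteq G$, and let $U,U'$ be $A$-invariant. Suppose that $U$ and $U'$ have the same pieces and that these are $G$-invariant. Then $\mathrm{Tr}_G(U,U')$ can be computed by $\lambda$ successive VEC calls. In each call the group contains $A$, and $A$ acts trivially on the module.*

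*Proof.* We maintain the following condition after stage $i$. For every interval $[a,b]=[k2^i,(k+1)2^i]$, we have $U[a,b]=U'[a,b]$, and this group is invariant under the current group $H$. The condition holds for $i=0$.

Consider an interval of stage $i\ge1$, with midpoint $m$. Put $T=U[a,b]$, $T'=U'[a,b]$ and $Z=V_m/V_b$. Then $T\cap Z=U[m,b]$, and $T+Z$ is the preimage of $U[a,m]$. By the previous stage,
$$Y=T\cap Z=T'\cap Z\qquad\text{and}\qquad X=T+Z=T'+Z$$
are $H$-invariant. Both $T/Y$ and $T'/Y$ are $A$-invariant complements of $Z/Y$ in $X/Y$.

Such complements correspond bijectively to the $A$-equivariant homomorphisms $X/Z\to X/Y$ that split the projection. Let $\sigma$ be the splitting with image $T/Y$. The set of all these splittings is
$$\sigma+\mathrm{Hom}_A(X/Z,\,Z/Y).\tag{2}$$
Since $A$ is normal, $H$ acts on (2) by conjugation. This action is affine, it agrees with the action on complements, and $A$ acts trivially.

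Take the direct product of the affine spaces (2) over all intervals of stage $i$, and narrow by the tuple of splittings. This is one VEC call, and it establishes the condition for stage $i$. The new group still contains $A$. The translate of $U'$ is still $A$-invariant because $A$ is normal. After stage $\lambda$ we have $U=U'$, and the current group stabilizes $U$. ∎

### 3.3 Intersecting cosets

**Lemma 7.** *The intersection of $m\le N$ cosets of subgroups of $G$ that contain $G^{(j)}$ can be computed in $j\lceil\log m\rceil$ rounds of VEC calls of level $j$.*

*Proof.* We intersect along a binary tree, so it suffices to treat two cosets in $j$ rounds. After a translation, their intersection is
$$K\cap Mz=\mathrm{Tr}_K(M,Mz),$$
where $K$ acts on the right cosets of $M$. Write $G_i=G^{(i)}$. We narrow successively by the maps $Mg\mapsto MG_ig$ for $i=1,\dots,j$. Since $MG_j=M$, this solves the problem.

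Suppose that step $i\ge0$ is complete. Then the current group and the current $z$ lie in $MG_i$. The right cosets of $MG_{i+1}$ in $MG_i$ correspond to the elements of the abelian group
$$W=G_i/(M\cap G_i)G_{i+1}.$$
An element $h=cb$ with $c\in M$ and $b\in G_i$ acts on these cosets by $u\mapsto u^cb$. This is an affine action on $W$. The normal subgroup $G_{i+1}$, which contains $G^{(j)}$, acts trivially. Hence step $i+1$ is a VEC call of level $j$.

To compute this action, use the group on two copies of $\Omega$ generated by the pairs $(c,c)$ and $(b,1)$, where $c\in M$ and $b\in G_i$. The pointwise stabilizer of the first copy gives $M\cap G_i$. An element with first component $h$ gives a factorization $h=cb$. Lemma 4 makes $W$ explicit. ∎

### 3.4 Removing an abelian normal subgroup

We now come to the main step. For an instance of level $j\ge1$, put $A=G^{(j-1)}$. Let $R\subseteq\mathrm{End}(V)$ be the ring generated by the image of $A$, and let $J$ be its radical. The ring $R$ is commutative because $[A,A]$ acts trivially on $V$. The group $G$ acts on $R$ by $r^g=g^{-1}rg$, and $A$ acts trivially on $R$. An instance whose group is a subgroup of $G$ has level $j-1$ if its elements that lie in $A$ act trivially.

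The orbit $vA$ may be exponentially large and need not be an affine subspace. We first match its span $vR$. Within the span, the orbit is a coset in an abelian group of units.

**Lemma 8.** *A VEC instance of level $j\ge1$ can be solved with one SUB call and $O(\log N)$ successive VEC calls, all of level $j-1$.*

*Proof.* Assume $v,w\ne0$, since the other cases are immediate. We denote the current group by $H$. It will always contain $A$.

*Step 1: match the spans.* Put $U=vR$ and $U'=wR$. The map $v\mapsto vR$ is equivariant because $G$ normalizes $R$. We compute $\mathrm{Tr}_G(U,U')$ using the invariant chain $V_i=VJ^i$, which has length at most $N$.

The module $\bar V=\bigoplus_iV_i/V_{i+1}$ is semisimple over $R$. The direct sum $\bar U$ of the pieces of $U$ is an $R$-submodule of it. Define
$$E(U)=\{\phi\in\mathrm{End}_R(\bar V):\mathrm{im}\,\phi\subseteq\bar U\}.$$
Since $\bar U$ is a direct summand, $E(U)$ determines $\bar U$. The group $G$ acts on $\mathrm{End}_R(\bar V)$ by conjugation, and $E$ is equivariant. The group $A$ acts trivially here, because it acts on $\bar V$ through $R$.

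We narrow by $E$ with one SUB call of level $j-1$. The hypothesis of Lemma 6 then holds, and $O(\log N)$ VEC calls of level $j-1$ finish the computation. After narrowing by the span, $U=vR=wR$ is $H$-invariant.

*Step 2: pass to units.* Put $S=R/\mathrm{Ann}_R(U)$. The group $H$ acts on $S$ by ring automorphisms. By commutativity $\mathrm{Ann}_R(U)=\mathrm{Ann}_R(v)$, so $s\mapsto vs$ is a bijection $S\to U$. Every generator $u$ of the $R$-module $U$ is therefore $v\,\theta(u)$ for a unique unit $\theta(u)$. We can find this unit by solving a linear system. Put $c(h)=\theta(vh)$. From $vsh=vh\,s^h$ we obtain
$$\theta(uh)=c(h)\,\theta(u)^h,\qquad c(hk)=c(k)\,c(h)^k.\tag{3}$$
For $a\in A$, the unit $c(a)$ is the image of $a$ in $S$. Let $\bar A=c(A)$. It is an $H$-invariant subgroup of $S^\times$ whose exponent divides $e$.

We avoid discrete logarithms in the full group $S^\times$ as follows. By (3), the rule
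$$s*h=c(h)^e s^h$$
makes the additive group of $S$ an $H$-module, and $u\mapsto\theta(u)^e$ is equivariant. The action can be evaluated fast by Lemma 5, and $A$ acts trivially. We narrow by this map with one VEC call of level $j-1$. Since $\theta(v)=1$, we then have $c(h)^e=1$ for all $h\in H$, and $\theta(w)^e=1$.

*Step 3: match the orbits.* All the units $c(h)$, and $\theta(w)$, now lie in $\mu(S)$, which is explicit by Lemma 5. By (3), $H$ acts affinely on $\mu(S)/\bar A$ by
$$s\bar A\mapsto c(h)s^h\bar A.$$
Again $A$ acts trivially. We narrow by $u\mapsto\theta(u)\bar A$ with one VEC call of level $j-1$. Afterwards $c(H)\subseteq\bar A$ and $\theta(w)\in\bar A$.

*Step 4: correct by elements of $A$.* The map $c$ induces a homomorphism $A/[A,A]\to\mu(S)$, and both groups are explicit. Thus we can compute fast the stabilizer $A_v=\ker(c|_A)$ and preimages under $c|_A$. For each generator $h$ of $H$, find $a_h\in A$ with $c(a_h)=c(h)$. Also find $a\in A$ with $c(a)=\theta(w)$.

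The group generated by $A_v$ and the elements $ha_h^{-1}$ fixes $v$. It contains $H_v\cap A$ and maps onto $H/A$, so it equals $H_v$. Since $va=w$, we conclude that $\mathrm{Tr}_H(v,w)=H_va$. ∎

### 3.5 Transporting subgroups

It remains to handle the SUB call. We use a recursion in the style of Luks, but Lemmas 6 and 7 allow us to treat all orbits at the same time.

**Lemma 9.** *A SUB instance of level $j\ge1$ can be solved with one round of SUB calls of level $j-1$, followed by $O(j\log^2N)$ rounds of VEC calls of level $j$.*

*Proof.* We use two operations on an instance with group $H\le G$.

*Splitting along an invariant chain.* For each factor of the chain, solve the SUB instance given by the corresponding pieces of $U$ and $U'$. These instances are independent. Intersect their answers by Lemma 7, and narrow by the tuple of pieces. Finish with Lemma 6, taking $H^{(j)}$ as its normal subgroup. Once the subinstances are solved, this takes $O(j\log N)$ rounds of VEC calls of level $j$.

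*Branching over a subgroup $H_0$.* For each right coset representative $t$, compute $\mathrm{Tr}_{H_0}(U,U't^{-1})\,t$. These instances are independent, and the answer is the union of the results. If the nonempty results are $Kg_1,\dots,Kg_r$, their union is $\langle K,g_2g_1^{-1},\dots,g_rg_1^{-1}\rangle g_1$.

Let $A,R,J$ be as in Section 3.4, and keep them fixed. First split along the chain $VJ^i$. Each factor $F_0$ is the direct sum of the groups $F_0\epsilon$, where $\epsilon$ runs through the primitive idempotents of $R/J$. The group permutes these idempotents. We recurse on instances with module $F=\bigoplus_{\epsilon\in\mathcal E}F_0\epsilon$, where $\mathcal E$ is a set of idempotents invariant under the current group $H$.

1. If $H$ is intransitive on $\mathcal E$, order its orbits and split along the chain of their partial sums.

2. If $H$ is transitive and $|\mathcal E|>1$, find a system of $b>1$ blocks on which $H$ acts primitively. Branch over the kernel of this action. The kernel has index at most $b^4$, and its orbits have size at most $|\mathcal E|/b$.

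3. If $\mathcal E=\{\epsilon\}$, then $F$ is a vector space over the field $K=(R/J)\epsilon$, say of order $p^f$. Branch over the kernel $H_0$ of the action of $H$ on $K$. It has index at most $f$ and acts $K$-linearly on $F$.

In case 3, the subgroups to be transported need not be $K$-subspaces. We therefore replace $F,U,U'$ by their tensor products with $K$ over $\mathbb F_p$, with $H_0$ acting on the first factor. This does not change the transporter. The ring $K\otimes K\cong K^f$ commutes with $H_0$. We split along the partial sums given by its primitive idempotents.

Both $K\otimes1$ and $1\otimes K$ map onto each field factor of $K\otimes K$. The pieces of $U\otimes K$ and $U'\otimes K$ are invariant under $1\otimes K$. Hence in each factor $F'$ of the chain they are $K$-subspaces, and the elements of $A$ act by scalars. Replace each such subspace $T$ by
$$\{\phi\in\mathrm{End}_K(F'):\mathrm{im}\,\phi\subseteq T\}.$$
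This replacement is injective and equivariant. Scalars act trivially on $\mathrm{End}_K(F')$, so the result is a SUB instance of level $j-1$.

The recursion has depth $O(\log N)$. A transitive instance with $s$ idempotents leads to at most $s^5$ instances of case 3. Indeed, if the orbits of the kernel have sizes $s_i\le s/b$, induction gives the bound
$$b^4\sum_i s_i^5\le b^4(s/b)^4s=s^5.$$
So the recursion tree has polynomial size. No subinstance depends on the answer to another. We can thus construct the whole tree, solve all its leaves in one round, and combine the answers from the bottom up. ∎

### 3.6 The combined algorithm

*Proof of Theorem 1.* Apply Lemmas 8 and 9 recursively, starting at level $\ell$. Along any chain of nested calls, the level drops at least once in every two calls. Each call raises the size to at most a fixed power. Hence all objects have size at most $N=n^{2^{O(\ell)}}$.

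Let $T_V(j)$ and $T_S(j)$ bound the times of the VEC and SUB calls of level $j$. Both are $(\log N)^{O(1)}$ for $j=0$, and
$$T_V(j)\le T_S(j-1)+O(\log N)\,T_V(j-1)+(\log N)^{O(1)},$$
$$T_S(j)\le T_S(j-1)+O(j\log^2N)\,T_V(j)+(\log N)^{O(1)}.$$
Therefore $T_V(\ell)$ and $T_S(\ell)$ are $(\log N)^{O(\ell)}=(2^\ell\log n)^{O(\ell)}$. Every call makes $N^{O(1)}$ further calls, so $N^{O(\ell)}=n^{2^{O(\ell)}}$ processors suffice. ∎

*Proof of Corollary 3.* Part 1 is SI for the action of $G$ on pairs, after translating one graph by the coset representative. For part 2, let $G\times H$ act on $\Omega\times\Omega$. The pair $(g,h)$ maps the diagonal to the graph of the permutation $g^{-1}h$. So the pairs that map the diagonal to the graph of $z^{-1}$ project onto $G\cap Hz$. Part 3 is a SUB instance of level $\ell$.

For tournaments we use a recursion similar to that of Babai and Luks [2]. Fewer than $n/2$ vertices of a tournament have outdegree below $(n-2)/4$, and the same holds for indegree. So the first tournament has a vertex whose out-neighborhood $T^+$ and in-neighborhood $T^-$ both have size at most $3n/4$. Try all images of this vertex in parallel, and recursively find the isomorphisms on $T^+$ and on $T^-$. If both exist, they give a coset of $\mathrm{Aut}(T^+)\times\mathrm{Aut}(T^-)$, to which part 1 applies. Take the union over all images. The recursion has depth $O(\log n)$ and $n^{O(\log n)}$ nodes. ∎

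### 3.7 A faster algorithm for $p$-groups

Let $G$ be a $p$-group and $V$ a $G$-module of $p$-power order. Let $\mathfrak m$ be the ideal of $\mathbb Z[G]$ generated by $p$ and all elements $g-1$. It acts nilpotently on $V$. The *height* of $V$ is the least $L$ with $V\mathfrak m^L=0$. The height does not increase when we pass to a section of $V$ or to a subgroup of $G$. The height of a direct sum is the maximum of the heights.

**Lemma 10.** *If $X$ and $Y$ have heights at most $a\ge1$ and $b\ge1$, then $\mathrm{Hom}(X,Y)$ has height at most $a+b-1$. If $W$ has height at most $L$, then the module (1) has height at most $L+1$.*

*Proof.* Put $X_i=X\mathfrak m^i$ and $Y_i=Y\mathfrak m^i$, with $Y_i=Y$ for $i<0$. Let $F_k$ consist of the homomorphisms that map $X_i$ into $Y_{i+k}$ for all $i\ge0$. Then $F_{1-a}=\mathrm{Hom}(X,Y)$ and $F_b=0$. For $\phi\in F_k$, both $p\phi$ and
$$g^{-1}\phi g-\phi=(g^{-1}-1)\phi g+\phi(g-1)$$
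lie in $F_{k+1}$. This proves the first claim.

For the second, let $M_0$ be the module (1), and put $M_i=W\mathfrak m^{i-1}\oplus p^i(\mathbb Z/q)$ for $i\ge1$. Since $p^iW\subseteq W\mathfrak m^i$, we have $M_i\mathfrak m\subseteq M_{i+1}$. Since $q$ divides $p^L$, we have $M_{L+1}=0$. ∎

**Lemma 11.** *In this setting, a VEC instance of level $j\ge1$ and height at most $2^\lambda$, where $\lambda\ge1$, can be solved by fast computations and $\lambda+1$ successive VEC calls of level $j-1$. Their modules have $p$-power order, polynomial size, and heights at most $2,4,\dots,2^\lambda$ and $2^\lambda$, respectively.*

*Proof.* We modify the proof of Lemma 8.

In Step 1 we use the chain $V\mathfrak m^i$. The group acts trivially on its factors. If the pieces of $vR$ and $wR$ differ, the answer is empty. Otherwise Lemma 6 applies directly, with no SUB call. At stage $i$ of that lemma, both $X/Z$ and $Z/Y$ have height at most $2^{i-1}$. By Lemma 10, the call at that stage has height at most $2^i$.

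Now let $\mathfrak m$ refer to the current group $H$, and define $S,\theta,c$ as before. The ring $S$ is local, and its radical $I$ is generated by $p$ and the images of the elements $a-1$, $a\in A$. Define the ideals
$$S_i=\{s\in S:vs\in U\mathfrak m^i\}.$$
Then $S_iI\subseteq S_{i+1}$ and $S_{2^\lambda}=0$. The ideal $S_1$ is proper and contains $I$, so $S_1=I$. It follows that $c(H)\subseteq1+I$. If $\theta(w)\notin1+I$, the answer is empty. Otherwise we omit the call in Step 2 and carry out Steps 3 and 4 with $1+I$ in place of $\mu(S)$.

It remains to bound the height in Step 3. For $s\in S_i$ with $i\ge1$, and $h\in H$,
$$vs^h=v\,c(h^{-1})\,s\,h\equiv vsh\equiv vs\pmod{U\mathfrak m^{i+1}}.$$
Also $(1+s)^p\in1+S_{i+1}$. Thus every factor of the chain of groups $1+S_i$ has exponent dividing $p$ and is centralized by $H$. The module $(1+I)/\bar A$ therefore has height at most $2^\lambda-1$. By Lemma 10, the call has height at most $2^\lambda$. ∎

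*Proof of Theorem 2.* We may assume $G\ne1$, so $p\le n$. Encode the strings in $\mathbb F_p^{\Omega\times\Sigma}$. This module is a sum of copies of $\mathbb F_p^\Omega$, so its height is at most $n$. Put $\lambda=\lceil\log n\rceil$ and apply Lemma 11 recursively.

A call at recursion depth $d$ determines a sequence $\lambda\ge i_1\ge\dots\ge i_d\ge1$ of logarithms of height bounds. At most $2^d$ calls have the same sequence. So the total number of calls is at most
$$(\ell+1)\,2^\ell\binom{\lambda+\ell}{\ell}.$$
As before, all sizes are at most $N=n^{2^{O(\ell)}}$. Apart from its subcalls, each call takes time $(\log N)^{O(1)}=2^{O(\ell)}(\log n)^{O(1)}$. This proves the first statement.

A Sylow $p$-subgroup of $\mathrm{Sym}(n)$ is a direct product of iterated wreath products of at most $\lfloor\log_pn\rfloor$ cyclic groups. We may therefore always take $\ell=\lfloor\log_pn\rfloor$. Then $\lambda/\ell\le4\log p$, and
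$$2^{O(\ell)}\binom{\lambda+\ell}{\ell}\le\big(O(\log p)\big)^{\log n/\log p}=n^{O((1+\log\log p)/\log p)}.$$
The logarithm of the number of processors is $n^{O(1/\log p)}\log n$. Both exponents tend to $0$ as $p$ grows. The space bound follows from the simulation in Section 2.1. ∎

## 4 Conclusion and remarks

We have shown that the orbit-by-orbit step of Luks' algorithm can be avoided for solvable groups of bounded derived length, where String Isomorphism is in NC. The same proof transports vectors and subgroups in explicit modules for these groups. For $p$-groups of any derived length, the exponent of the parallel time and of the space tends to zero as $p$ grows.

The limitation of the method is that each term of the derived series raises the size of the module to a constant power and multiplies the number of rounds. For 2-groups of derived length $\Theta(\log n)$, this gives no gain over the sequential algorithm. We also do not treat nonabelian composition factors, which occur in Babai's algorithm. It remains open whether general GI can be solved in polylogarithmic time with quasipolynomially many processors.
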